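# Memory Capacity of Recurrent Kernel Machines: A Sharp Logarithmic Law for Binary and Spherical Inputs

Claude

*Autonomous unpublished manuscript*

**A recurrent kernel machine is the infinite counterpart of an echo state network. When its kernel is linearized, its memory capacity equals the number $N$ of support vectors. We ask how much of this memory survives the nonlinearity, if the support vectors are the best possible input sequences and the readout is noise free, with unrestricted weights. We treat the recursive gaussian kernel with independent inputs uniform on a sphere (fair binary inputs included) and the recursive arcsine kernel with fair binary inputs. For both, the capacity is $(\ln N)/h+O(1)$, with an error term $O(\ln\ln N)$ on the edge of stability. The constant $h>0$ measures the fluctuations of the gain of the recursion. For the gaussian kernel, $h$ is a strictly increasing function of $\rho^2e^{-\rho^2}$, where $\rho$ is the spectral radius. Its asymptotic capacity is therefore smallest exactly at the edge of stability.**

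## 1 Introduction

An echo state network drives a random recurrent network with a time series and trains a linear readout on its state. The usual measure of what the state retains is the memory capacity, which adds up, over all delays, how well past inputs can be reconstructed. For independent inputs it is at most the number of nodes, and generic linear networks attain this bound (Jaeger, 2002; Dambre, Verstraeten, Schrauwen, & Massar, 2012).

Hermans and Schrauwen (2012) let the number of nodes go to infinity and obtained kernels that are computed by recursion along two time series. The convergence and stability of these kernels have since been studied (Dong, Ohana, Rafayelyan, & Krzakala, 2020; Dong, Börve, Rafayelyan, & Unser, 2022). In a machine built on such a kernel, the finite resource is the number $N$ of support vectors. Hermans and Schrauwen showed that the linearized machine has capacity $N$, and concluded that a support vector takes over the role of a node. They left the nonlinear kernels uncomputed. For those, the general rigorous bound is still $N$, which comes from counting dimensions (see also Gonon, Grigoryeva, & Ortega, 2020; Hsu, 2025).

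For finite random networks, nonlinearity is known to cost memory. With binary inputs, changing the input scale can move the capacity from the number of nodes down to 1 (Ballarin, Grigoryeva, & Ortega, 2025). Logarithmic memory has been found in networks of binary or spiking units (Büsing, Schrauwen, & Legenstein, 2010; Wallace, Maei, & Latham, 2013), and a cavity calculation gives sublinear growth in the number of readout units (Takasu & Aoyagi, 2025). These works concern random features. Support vectors, however, can be chosen. They may be placed arbitrarily close together and given huge weights of opposite signs, so that a faint trace of the remote past is isolated by cancellation.

In this letter, we determine what such a choice can achieve for the symmetric inputs named in the abstract. Recalling the input of $k$ steps ago takes about $e^{hk}$ support vectors, and a simple construction from pairs is optimal. The rate $h$ reflects how much the gain of the recursion varies from one input history to another. For a linear recursion it vanishes.

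The main step is a lower bound on a quadratic form with signed weights. It has the shape of an inequality of Vybíral (2020), which Khare (2021) explained through traces and Krieg and Vybíral (2023) applied to sums of squared kernels. The inequality can fail for kernels that are merely nonnegative and positive definite (Vybíral, 2026), so it must be derived from the recursion itself. For the gaussian kernel we use a branching process, as Liang and Tran-Bach (2022) did for feedforward kernels. For the arcsine kernel we show that the response to a past input is exactly the Gibbs weight of an Ising ferromagnet.

Section 2 defines the kernels and states the results. Section 3 analyzes the gain, and section 4 proves the inequality. We compute the capacity in section 5 and its dependence on the spectral radius in section 6. Section 7 concludes.

## 2 Recursive Kernels and Their Memory

**2.1 Kernels.** The inputs $s(t)$ are independent and uniform on the unit sphere of $\mathbb R^d$. For $d=1$ they are fair signs. We write $x_j=s(t-j)$, $j\ge0$, for the input history, and $\langle\cdot\rangle$ for averages over it. A support vector $z=(z_0,z_1,\dots)$ is any sequence of points on the same sphere. The numbers $w_j=x_j\cdot z_j$ are independent and symmetric, and their common law does not depend on $z$.

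Both kernels come from a scalar recursion $c_j=F_{w_j}(c_{j+1})$ on an interval $\mathcal C$. The parameters $\sigma,\sigma_i>0$ and $\sigma_b\ge0$ are those of Hermans and Schrauwen (2012, section 4.2).

- **Gaussian kernel, $d\ge1$.** Put $\epsilon=1/\sigma_i^2$ and $r=\rho^2=1/\sigma^2$. Then
$$F_w(c)=\exp\big(-\epsilon(1-w)+r(c-1)\big),\qquad \mathcal C=[0,Q],\quad Q=1.\tag{2.1}$$

- **Arcsine kernel, $d=1$.** All binary sequences have the same normalization. We use its stationary value $g$, which by concavity is the unique solution of $g=1+2\sigma_i^2+2\sigma_b^2+4\sigma^2Q/\pi$ with $Q=\arcsin(1-1/g)$. After multiplying the kernel by $\pi/2$, we have
$$F_w(c)=\arcsin(aw+bc+b_0),\qquad \mathcal C=[-Q,Q],\tag{2.2}$$
where $a=2\sigma_i^2/g$, $b=4\sigma^2/(\pi g)$, and $b_0=2\sigma_b^2/g$. Note that $a+bQ+b_0=1-1/g<1$.

Write $\Phi_k=F_{w_0}\circ\dots\circ F_{w_{k-1}}$. The kernel is
$$\kappa(x,z)=\psi(w)=\lim_{n\to\infty}\Phi_n(0).\tag{2.3}$$

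In both cases $F_1$ is increasing and strictly convex on $[0,Q]$, with $F_1(0)>0$ and $F_1(Q)=Q$. Let $\eta$ be its smallest fixed point there, and put $\gamma=F_1'(\eta)\le1$. The edge of stability is the case $\gamma=1$. For the gaussian kernel this means $\rho=1$.

**2.2 Memory Capacity.** The target at delay $k$ is the normalized first channel, $\xi_k(x)=\sqrt d\,x_k^{(1)}$. Given support vectors $z^1,\dots,z^N$, the machine outputs
$$f(x)=\sum_{i=1}^N\alpha_i\,\kappa(x,z^i)+\beta .$$
The memory function and the memory capacity are
$$m(k)=\max_{\alpha,\beta}\operatorname{corr}(f,\xi_k)^2=1-\min_{\alpha,\beta}\langle(f-\xi_k)^2\rangle,\qquad M=\sum_{k\ge0}m(k).$$
The weights may depend on $k$, while the support vectors are shared. Let $M_N^*$ be the supremum of $M$ over all choices of $N$ support vectors.

**2.3 Results.** The gain over $k$ steps is $W_k=\Phi_k'(0)>0$. Its generalized Lyapunov exponents, in the sense of Benzi, Paladin, Parisi, and Vulpiani (1985), define our constant:
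$$\Lambda(q)=\lim_{k\to\infty}\frac1k\ln\langle W_k^q\rangle,\qquad h=\Lambda(2)-2\Lambda(1).\tag{2.4}$$

**Theorem 1.** *For the gaussian kernel with $d\ge1$ and the arcsine kernel with $d=1$, with inputs and support vectors as in section 2.1, we have $h>0$ and*
$$M_N^*=\frac{\ln N}{h}+\begin{cases}O(1)&\text{if }\gamma<1,\\ O(\ln\ln N)&\text{if }\gamma=1.\end{cases}$$

**Theorem 2.** *For the gaussian kernel with fixed $d$ and $\sigma_i$, the constant $h$ is a strictly increasing function of $\rho^2e^{-\rho^2}$. Hence $\lim M_N^*/\ln N$ decreases strictly for $\rho\le1$ and increases strictly for $\rho\ge1$.*

Throughout, implied constants depend only on $d$ and the kernel parameters.

## 3 The Gain of the Recursion

**3.1 Dependence on the Initial State.** For $w\in[-1,1]$ and $c\in\mathcal C$, both kernels satisfy
$$|F_w(c)|\le F_1(|c|),\qquad 0<F_w'(c)\le F_1'(|c|).\tag{3.1}$$
Every $F_w$ therefore maps $I=\mathcal C\cap[-\eta,\eta]$ into itself. Put $\ell_k=1$ if $\gamma<1$, and $\ell_k=\ln(k+2)$ if $\gamma=1$.

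**Lemma 1.** *The limit 2.3 exists uniformly in $w$. Uniformly in $w$ and $c\in I$, we have $\Phi_k'(c)=W_ke^{O(\ell_k)}$. For $q=1,2$, the limit $\Lambda(q)$ exists, and $\ln\langle W_k^q\rangle=k\Lambda(q)+O(\ell_k)$.*

*Proof.* Let $\delta_n=\eta-F_1^{\,n}(0)$, where the power denotes iteration. After any $n$ steps, the orbit of 0 has modulus at most $F_1^{\,n}(0)$, and it lies within $\delta_n$ of the orbit of any $c\in I$. This follows by induction, since equation 3.1 bounds the next distance by
$$\int_0^{\delta_n}F_1'\big(F_1^{\,n}(0)+y\big)\,dy=\delta_{n+1}.$$
If $\gamma<1$, then $\delta_n\le\eta\gamma^n$. If $\gamma=1$, then $F_1''>0$ gives $\delta_{n+1}\le\delta_n-C\delta_n^2$ for some $C>0$, so $\delta_n=O(1/n)$. This proves uniform convergence.

The functions $\ln F_w'$ are uniformly Lipschitz, and $\sum_{n<k}\delta_n=O(\ell_k)$. The chain rule now gives the second claim.

Set $L_k=\ln\langle W_k^q\rangle$. The second claim and the independence of the $w_j$ give $|L_{k+n}-L_k-L_n|\le C\ell_k$, and hence $|L_{nk}-nL_k|\le Cn\ell_k$. Exchanging $n$ and $k$, we find
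$$|L_k/k-L_n/n|\le C(\ell_k/k+\ell_n/n).$$
So $L_n/n$ converges, and letting $n\to\infty$ gives the error bound. ∎

Any other starting value in $\mathcal C$ gives the same kernel for almost every input. This needs comment only when $\eta<Q$, in which case $\gamma<1$. Almost surely $w_j<0<w_{j+1}$ for infinitely many $j$. Such a pair of steps forces $|c|\le Q'$ for a fixed $Q'<Q$. By equation 3.1, further steps bring $|c|$ below $\eta+o(1)$, where the maps contract.

**3.2 The Response to One Input.** Fix a delay $k$. Let $V_k$ be the part of $\psi$ that is odd in $w_k$, and let $D_k$ be the average of $w_k\psi$ over $w_k$ alone. Define
$$\lambda_k=\langle D_k\rangle,\qquad R_k=\frac{\langle D_k^2\rangle}{\lambda_k^2},\qquad \widetilde R_k=\frac{\langle V_k^2\rangle}{\lambda_k^2}.$$
For $d=1$ we have $V_k=w_kD_k$, so that $\widetilde R_k=R_k$.

We can write $\psi=\Phi_k(F_{w_k}(c))$ with $c\in I$ independent of $w_k$. On $[-1,1]\times I$, the derivative $\partial_wF_w(c)$ lies between two positive constants. The mean value theorem and lemma 1 give $V_k=w_kW_ke^{O(\ell_k)}$. Since $D_k$ is also the average of $w_kV_k$ over $w_k$, we get $D_k=W_ke^{O(\ell_k)}$. Thus
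$$\ln\lambda_k=k\Lambda(1)+O(\ell_k),\qquad \ln R_k=hk+O(\ell_k),\qquad\ln\widetilde R_k=hk+O(\ell_k).\tag{3.2}$$

## 4 An Inequality for Signed Weights

**4.1 Definition.** Call a function $G(z,z')$ with constant diagonal $G_0$ *admissible* if
$$\sum_{i,l=1}^N\alpha_i\alpha_l\,G(z^i,z^l)\ \ge\ \frac{G_0}{N}\Big(\sum_{i=1}^N\alpha_i\Big)^2\tag{4.1}$$
for all $N$, all points $z^i$, and all real $\alpha_i$. Nonnegative combinations and pointwise limits of admissible functions are admissible.

**Lemma 2.** *The indicator of an equivalence relation is admissible. So is every finite product $\prod_jp_j^{n_j}$, where $p_j=(1+z_j\cdot z_j')/2$ and the $n_j$ are nonnegative integers.*

*Proof.* For an equivalence relation, the left side of equation 4.1 is the sum of the squared total weights of at most $N$ classes. Apply the Cauchy–Schwarz inequality.

For the products we use the trace argument of Khare (2021) with Clifford matrices. Take symmetric, traceless, anticommuting matrices $\Gamma_1,\dots,\Gamma_d$ of size $2^d$ whose squares are the identity. Tensor products of Pauli matrices will do. For a unit vector $y$, the matrix $P_y=(\mathrm{Id}+\sum_ey^{(e)}\Gamma_e)/2$ is an orthogonal projection of rank $2^{d-1}$, and
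$$\operatorname{tr}(P_yP_{y'})=2^{d-1}(1+y\cdot y')/2.$$
The projections $\mathbf P_z=\bigotimes_jP_{z_j}^{\otimes n_j}$ thus have a common rank $n$, and $\operatorname{tr}(\mathbf P_z\mathbf P_{z'})=n\prod_jp_j^{n_j}$. The symmetric matrix $T=\sum_i\alpha_i\mathbf P_{z^i}$ has rank at most $Nn$ and trace $n\sum_i\alpha_i$. The inequality $\operatorname{tr}T^2\ge(\operatorname{tr}T)^2/(Nn)$ is equation 4.1. ∎

Write $D_k(x,z)$ for $D_k$ evaluated at $w_j=x_j\cdot z_j$.

**Proposition 1.** *For both kernels and every $k$, the function $G_k(z,z')=\langle D_k(x,z)D_k(x,z')\rangle$ is admissible. Moreover, $h>0$.*

We prove this for each kernel in turn.

**4.2 The Gaussian Kernel.** Let $Z_0=1,Z_1,\dots$ be a Galton–Watson process with Poisson offspring of mean $r$. Since $E[c^{Z_{j+1}}\mid Z_j]=e^{r(c-1)Z_j}$, induction gives
$$\Phi_n(c)=E\Big[c^{Z_n}\prod_{j<n}e^{-\epsilon Z_j(1-w_j)}\Big].\tag{4.2}$$
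Setting $c=0$ and letting $n\to\infty$ leaves a sum over the trajectories $\zeta=(\zeta_0,\zeta_1,\dots)$ that die out. Let $P(\zeta)$ be their probabilities, and put
$$u_n=\langle e^{-\epsilon n(1-w_0)}\rangle,\qquad v_n=\langle w_0e^{-\epsilon n(1-w_0)}\rangle .$$
Then $v_0=0$, $v_n>0$ for $n\ge1$, and
$$D_k=\sum_\zeta P(\zeta)\,v_{\zeta_k}\prod_{j\ne k}e^{-\epsilon\zeta_j(1-w_j)}.\tag{4.3}$$

Consequently $G_k$ is a nonnegative combination of finite products of factors
$$\big\langle e^{\epsilon x_j\cdot(nz_j+n'z_j')}\big\rangle=\sum_{l\ge0}\frac{\epsilon^{2l}\langle w_0^{2l}\rangle}{(2l)!}\,\big((n-n')^2+4nn'p_j\big)^l .$$
Here we used $|nz_j+n'z_j'|^2=(n-n')^2+4nn'p_j$. Each factor is a power series in $p_j$ with nonnegative coefficients. By lemma 2, $G_k$ is admissible.

Next define a probability distribution on trajectories by
$$\pi(\zeta)=\lambda_k^{-1}P(\zeta)\,v_{\zeta_k}\prod_{j\ne k}u_{\zeta_j}.$$
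Squaring equation 4.3 and averaging gives
$$R_k=E_{\pi\otimes\pi}\Theta,\qquad\Theta=\prod_{j\ne k}\phi(\zeta_j,\zeta_j'),\qquad\phi(n,n')=\frac{u_{n+n'}}{u_nu_{n'}}.\tag{4.4}$$
The sequence $u_n$ is strictly log-convex, with $u_0=1$. So $\phi\ge1$, and $\phi$ is nondecreasing in both arguments. Under $\pi$ we have $\zeta_0,\dots,\zeta_k\ge1$. Therefore
$$R_k\ge(u_2/u_1^2)^k,\tag{4.5}$$
and equation 3.2 gives $h\ge\ln(u_2/u_1^2)>0$.

**4.3 The Arcsine Kernel.** Stop the recursion at a depth $n>k$, with $c_n=0$. By uniform convergence, it suffices to prove admissibility at each depth, together with a lower bound on $R_k$ that does not depend on $n$.

Call a function on $\{\pm1\}^n$ *positive* if it has nonnegative coefficients in the monomials $w_S=\prod_{j\in S}w_j$. Its modulus is then largest at $w=(1,\dots,1)$. Sums and products of positive functions are positive. So is a power series with nonnegative coefficients, applied to a positive function whose maximum lies inside the radius of convergence. By induction, every $c_j$ is positive, with maximum at most $Q<\pi/2$.

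Write $c_j=A_j+w_kB_j$, where $A_j$ and $B_j$ do not involve $w_k$. Both are positive, with maxima at most $Q$, and $D_k=B_0$. The odd part in $w_k$ of the identity $\sin c_j=aw_j+bc_{j+1}+b_0$ reads
$$\cos A_j\sin B_j=bB_{j+1}\quad(j<k),\qquad\cos A_k\sin B_k=a.$$
It follows that $B_j>0$ everywhere for $j\le k$, and that
$$D_k=ab^k\prod_{j=0}^k\frac{B_j}{\sin B_j}\,\frac1{\cos A_j}.\tag{4.6}$$
By Euler's products for the sine and cosine, $\ln(y/\sin y)$ and $-\ln\cos y$ have nonnegative Taylor coefficients, and both series converge for $|y|<\pi/2$. Hence
$$D_k=C\exp\Big(\sum_{S\ne\emptyset}J_Sw_S\Big),\qquad C>0,\quad J_S\ge0.\tag{4.7}$$
This is the Gibbs weight of a ferromagnet.

We now use the duplication of variables of Ginibre (1970). Substituting $x_j\mapsto x_jz_j$ in the average gives
$$G_k(z,z')=C^2\Big\langle\exp\Big(\sum_S2J_S\,\mathbf 1[z_S=z_S']\,x_S\Big)\Big\rangle .$$
Expand the exponential. Every product of the $x_S$ has average 0 or 1. Thus $G_k$ is a nonnegative combination of products of the indicators $\mathbf 1[z_S=z_S']$. Each product is the indicator of an equivalence relation, so $G_k$ is admissible.

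It remains to bound $R_k$. Let $E_J$ denote expectation under the density $D_k/\lambda_k$. Parseval's identity gives $R_k=\sum_S(E_Jw_S)^2$. By the Griffiths inequalities (Kelly & Sherman, 1968), when all couplings are nonnegative, each $E_Jw_S$ is nonnegative and nondecreasing in every coupling.

For $j\le k-2$, the coefficients of $w_j$ and $w_{j+1}$ in $A_j$ are at least $a$ and $ab$. The term $A_j^2/2$ of $-\ln\cos A_j$ therefore gives $J_{\{j,j+1\}}\ge a^2b$. Lower these $k-1$ couplings to $a^2b$ and all others to zero. The products $w_jw_{j+1}$ then become independent, and we obtain
$$R_k\ge\big(1+\tanh^2(a^2b)\big)^{k-1}\qquad(k\ge1).$$
Hence $h>0$, which completes the proof of proposition 1. ∎

## 5 Memory Capacity

**5.1 The Cost of One Delay.**

**Proposition 2.** *For both kernels, any $N$ support vectors satisfy $m(k)\le N/R_k$. For every $n\ge1$, there are $2n$ support vectors with $m(k)\ge1-\widetilde R_k/n$.*

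For binary inputs, $R_k$ is therefore the number of support vectors needed to reach $m(k)\ge1/2$, up to an absolute constant factor.

*Proof.* By rotational symmetry, the average of $\xi_k(x)\kappa(x,z)$ over $x_k$ is $\xi_k(z)D_k(x,z)$. The average of $\xi_kf$ over $x_k$ is thus
$$f_k=\sum_i\tilde\alpha_iD_k(x,z^i),\qquad\tilde\alpha_i=\alpha_i\xi_k(z^i).$$
We have $\operatorname{cov}(f,\xi_k)=\langle f_k\rangle=\lambda_k\sum_i\tilde\alpha_i$. The Cauchy–Schwarz inequality in $x_k$, applied to $f-\langle f\rangle$, and proposition 1 give
$$\operatorname{var}f\ \ge\ \langle f_k^2\rangle\ \ge\ \frac{\langle D_k^2\rangle}{N}\Big(\sum_i\tilde\alpha_i\Big)^2 .$$
This proves the upper bound.

For the lower bound we use the standard sampling argument (Barron, 1993). Draw $z$ from the input distribution, and let $\bar z$ be $z$ with $z_k$ replaced by $-z_k$. Consider
$$f_z(x)=\frac{\xi_k(z)}{2\lambda_k}\big(\kappa(x,z)-\kappa(x,\bar z)\big)=\frac{\xi_k(z)V_k}{\lambda_k}.$$
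The symmetry used above, with $x$ and $z$ exchanged, gives $E_zf_z=\xi_k$. Also $E_z\langle f_z^2\rangle=\widetilde R_k$. The mean of $n$ independent copies of $f_z$ has expected squared error $(\widetilde R_k-1)/n$, and some realization does at least as well. ∎

**5.2 Proof of Theorem 1.** Let $K_0=\lceil(\ln N)/h\rceil$. The claimed error term is $O(\ell_{K_0})$.

For the upper bound, use $\ell_{K_0+i}\le\ell_{K_0}+\ell_i$ in equation 3.2. For $i\ge0$ this gives
$$N/R_{K_0+i}\le\exp\big(C\ell_{K_0}-hi/2\big).$$
By proposition 2,
$$M\le\sum_{k\ge0}\min(1,N/R_k)\le K_0+O(\ell_{K_0}).$$

For the lower bound, fix $K$ and choose $C$ such that $\widetilde R_k\le e^{hk+C\ell_K}$ for $k\le K$. To each delay $k\le K$, assign
$$n_k=\big\lceil e^{C\ell_K+h(K+k)/2}\big\rceil$$
pairs from proposition 2. Adding support vectors never lowers $m(k)$, so the union of these sets has
$$M\ge\sum_{k=0}^K\big(1-e^{-h(K-k)/2}\big)=K-O(1).$$
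It contains $O(e^{hK+C\ell_K})$ support vectors. This is at most $N$ for some $K=K_0-O(\ell_{K_0})$. ∎

As an example, take the gaussian kernel with binary inputs and $\sigma_i=1$. Equation 4.5 gives $R_k\ge(1+\tanh^21)^k$. With a million support vectors, proposition 2 then gives $M<33$ at every spectral radius.

**5.3 Other Choices of Support Vectors.** The upper bound holds for every training set. If the $N$ support vectors are independent input histories, the weights $\alpha_i=\xi_k(z^i)/(N\lambda_k)$ give an expected squared error of at most $Q^2/(N\lambda_k^2)$. By equation 3.2, this is at most $N^{-1/2}$ for all $k$ up to a constant multiple of $\ln N$. The expected capacity is therefore $\Theta(\ln N)$ in this case too.

It is essential that the support vectors be possible input sequences. Suppose that we allow synthetic ones, as in the reduced set method of Burges (1996). Take $d=1$, and let $z$ be an impulse, equal to 1 at delay $k$ and 0 elsewhere. For $j\ne k$, neither $(x_j-z_j)^2$ nor $x_jz_j$ depends on $x$. Both original recursions then give a nonconstant function of $x_k$ alone, which is affine because $x_k$ is binary. So $N$ impulses give $M=N$. For this task, they are exponentially more efficient than the best data.

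## 6 Spectral Radius

**6.1 Proof of Theorem 2.** Put $\tau=re^{-r}\in(0,1/e]$ and $|\zeta|=\sum_j\zeta_j$. With $0^0=1$, the probability of a trajectory that dies out is
$$P(\zeta)=\frac{\tau^{|\zeta|}}r\prod_{j\ge0}\frac{\zeta_j^{\,\zeta_{j+1}}}{\zeta_{j+1}!}.\tag{6.1}$$
The factor $1/r$ cancels from $\pi$, so $R_k$ and $h$ depend on $r$ only through $\tau$. This is the classical duality between supercritical and subcritical branching.

By equation 4.4, $R_k$ is a ratio of power series in $\tau$ that have nonnegative coefficients and converge at $1/e$. It is thus continuous on $(0,1/e]$. For $\tau<1/e$ we may take $r<1$, and differentiation gives
$$\tau\frac{d}{d\tau}\ln R_k=2\sum_{j\ge0}\big(E_\nu\zeta_j-E_\pi\zeta_j\big),\qquad\nu=\frac{\Theta}{R_k}\,\pi\otimes\pi .\tag{6.2}$$

We use the inequality of Fortuin, Kasteleyn, and Ginibre (1971). If a probability $\mu$ on a finite distributive lattice satisfies $\mu(y\vee y')\mu(y\wedge y')\ge\mu(y)\mu(y')$, then any two nondecreasing functions are nonnegatively correlated under $\mu$.

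The measure $\pi\otimes\pi$ is a product of one-variable factors and factors of the form $\zeta_j^{\zeta_{j+1}}$. Each satisfies the lattice condition, because $n^l\,n'^{\,l'}\ge n^{l'}n'^{\,l}$ for $n\le n'$ and $l\le l'$. Reweighting one variable preserves the condition. We apply the inequality on finite boxes in which $\zeta_j,\zeta_j'\ge1$ for $j\le k$, and pass to the limit by monotone convergence.

Since $\Theta$ is nondecreasing, every term in equation 6.2 is nonnegative. So $h$ is nondecreasing on $(0,1/e]$.

For strictness, fix $1\le j<k$. Let $\chi=\mathbf 1[\zeta_j\ge2]$ and $\vartheta=u_3u_1/u_2^2>1$. Log-convexity gives $\phi(2,n)/\phi(1,n)\ge\vartheta$ for $n\ge1$, so $\Theta\vartheta^{-\chi}$ is still nondecreasing. Apply the correlation inequality to this function and $\zeta_j$, under $\pi\otimes\pi$ reweighted by $\vartheta^\chi$. We get
$$E_\nu\zeta_j-E_\pi\zeta_j\ \ge\ \frac{(\vartheta-1)\operatorname{cov}_\pi(\zeta_j,\chi)}{E_\pi\vartheta^\chi}\ \ge\ (1-\vartheta^{-1})\,\pi(\zeta_j=1)\,\pi(\zeta_j\ge2).$$

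We bound the two probabilities from below. The Markov property and the derivative of equation 4.2 at $c=0$ give
$$\pi(\zeta_j=1)=\langle W_j\rangle\,\lambda_{k-j}/\lambda_k .$$
By lemma 1 and equation 3.2, this is bounded below independently of $j$ and $k$. The bound is uniform for $r$ in compact subsets of $(0,1)$, since there $\eta=1$ and $\gamma=r$. Changing $\zeta_j$ from 1 to 2 multiplies $\pi(\zeta)$ by
$$\tau\,\frac{u_2}{u_1}\,\frac{\zeta_{j-1}}2\,2^{\zeta_{j+1}}\ \ge\ \tau\,\frac{u_2}{u_1},$$
so $\pi(\zeta_j\ge2)$ is bounded below as well.

On any compact interval in $(0,1/e)$, the right side of equation 6.2 is therefore at least a positive constant times $k-1$. Integrating, dividing by $k$, and letting $k\to\infty$ shows that $h$ increases strictly on $(0,1/e)$. As $h$ is nondecreasing up to $1/e$, it increases strictly on $(0,1/e]$. Finally, $re^{-r}$ increases for $r\le1$ and decreases for $r\ge1$, and theorem 1 gives the last claim. ∎

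**6.2 Weak Binary Inputs.** The loss at the edge can be large. Take the gaussian kernel with $d=1$, and let $\eta_-$ be the fixed point of $F_{-1}$ in $(0,\eta)$. We claim that
$$\ln\Big(1+\tanh^2\frac{\epsilon}{1-r\eta_-}\Big)\le h\le\ln\Big(1+\tanh^2\frac{\epsilon}{1-\gamma}\Big),\tag{6.3}$$
where the right side is read as $\ln2$ when $\gamma=1$.

Start the recursion at $c_k=\eta$. Then all $c_j$ lie in $[\eta_-,\eta]$, and $\Phi_k'(\eta)=\prod_{j<k}rc_j$. The derivative of its logarithm with respect to $w_j$ is
$$\epsilon\,(1+rc_j+r^2c_jc_{j-1}+\cdots),$$
with $j+1$ terms. This lies between $y_j=\epsilon\sum_{i\le j}(r\eta_-)^i$ and $y=\epsilon/(1-\gamma)$.

Let $\omega$ be the density on $\{\pm1\}^k$ proportional to $\Phi_k'(\eta)$. Under $\omega$, the mean of $w_j$ given all other signs lies in $[\tanh y_j,\tanh y]$. So does its mean $\mu_j$ given only $w_0,\dots,w_{j-1}$. Write $\omega=\prod_j(1+\mu_jw_j)$, and average $\omega^2$ over $w_{k-1},\dots,w_0$ in turn. This gives
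$$\prod_{j<k}(1+\tanh^2y_j)\le\langle\omega^2\rangle\le(1+\tanh^2y)^k .$$
By lemma 1, $\ln\langle\omega^2\rangle=hk+O(\ell_k)$, and equation 6.3 follows.

Now let $\sigma_i\to\infty$, so that $\epsilon\to0$ and $\eta_-\to\eta$. At $r=1$, the equation $\ln\eta_-=\eta_--1-2\epsilon$ gives $1-\eta_-\sim2\sqrt\epsilon$. The coefficient of $\ln N$ therefore satisfies
$$\frac1h\sim(1-\gamma)^2\sigma_i^4\quad(\rho\ne1),\qquad\qquad\frac1h\le(4+o(1))\,\sigma_i^2\quad(\rho=1).$$
Here $\gamma=\rho^2$ when $\rho<1$. For weak inputs, the edge of stability loses a factor of at least order $\sigma_i^2$ against any other fixed spectral radius.

## 7 Conclusion

For the kernels and inputs studied here, each further unit of memory multiplies the required number of support vectors by about $e^h$. The reason is visible in the proofs. A remote input reaches the output multiplied by a gain that depends on all later inputs. A large readout weight can undo a small gain, but a fluctuating gain has to be averaged over many support vectors. Proposition 1 shows that cancellation offers no shortcut.

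This also explains the role of the edge of stability. Memory is commonly found to peak near the edge when the network is noisy or few units are read (Schuecker, Goedeke, & Helias, 2018; Haruna & Nakajima, 2019). The noise-free capacity charges nothing for the decay of the signal, and our construction uses weights that grow like $1/\lambda_k$. What remains is the fluctuation of the gain, which for the gaussian kernel is greatest at $\rho=1$.

Several questions remain. Our upper bound uses the symmetry of the input law, and we have not proved it for inputs uniform on an interval, or for the arcsine kernel with $d>1$. We have not determined the leading constant for random training sets. Finally, we do not know whether the $\ln\ln N$ term at the edge is needed.
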